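\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\textup{E}}
\newcommand{\N}{\textup{N}}
\newcommand{\bx}{\bs{x}}
\newcommand{\by}{\bs{y}_n}
\newcommand{\bX}{\bs{X}_n}
\newcommand{\bff}{\bs{f}}
\newcommand{\bI}{\bs{I}_n}
\newcommand{\bC}{\bs{C}_n}
\newcommand{\bS}{\bs{\Sigma}}
\newcommand{\bt}{\bs{\theta}}
\newcommand{\vt}{\bs{\vartheta}}
\newcommand{\htn}{\widehat{\bs{\theta}}_n}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A short proof of information consistency for robust functional regression under two integrability conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short elementary proof of the information consistency theorem of Cao, Shi and Lee for heavy-tailed process regression with estimated kernel parameters. It consists of one comparison of two normal densities and one block decomposition of a determinant. We make explicit two integrability conditions that the original statement omits, and examples show that the statement is false if either is dropped. The continuity of the kernel in its parameter is taken to be dominated, and the latent scale has a logarithmic moment at zero. Both hold for the Gaussian, Student $t$, slash and contaminated-normal processes with a squared exponential kernel.
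\end{abstract}

\section{Introduction}

Process regression models predict the curve of an individual subject by treating it as a random function. Such a model is information consistent if the Kullback-Leibler divergence between the true and the fitted densities of $n$ observations is $o(n)$. For a Gaussian process (GP) with a known kernel this property is easy to study. However, the arguments become much longer when the process is heavy-tailed and its kernel is estimated. In this paper, we give a short argument for that case.

For a GP with a fixed kernel and normal errors, the logarithmic loss has an exact expression in terms of a penalized fit and a log-determinant; see \citet{Kakade05} and \citet[Theorem 4]{Zhdanov09}. \citet{Seeger08} derived information consistency from regret bounds of this form, and \citet{Vaart11} studied the rates. Estimated kernels were considered by \citet{Wang14} for non-Gaussian responses and by \citet{Wang16} and \citet{Wang17} for $t$-processes. Recently, \citet{Wang26} obtained rates for sequential maximum likelihood when the true curve is drawn from a Mat\'ern GP. Our subject is Theorem~1 of \citet{Cao17}, which asserts information consistency for the heavy-tailed process functional regression (HPFR) model, a scale mixture version of the model of \citet{Shi12}.

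The proof of \citet{Cao17} is in a separate supplement, which we were not able to consult. We therefore compare with the proofs of the companion results, in the appendices of \citet{Wang14} and \citet{Wang17}. These assume a bounded kernel. They first place the true curve in the span of $n$ kernel sections, then construct an auxiliary Gaussian posterior and apply Fenchel-Legendre duality. In \citet{Wang17} the estimator then enters through the determinant, a trace and a quadratic form involving $\widehat{\bs{C}}_n^{-1}\bC$, where $\widehat{\bs{C}}_n$ and $\bC$ are the fitted and the limiting kernel matrices. Such terms are delicate, because the matrices grow with $n$ and are typically close to singular.

Our proof uses none of these steps and never inverts a kernel matrix. We bound the log-likelihood ratio directly by two terms. One is the spectral norm of $\widehat{\bs{C}}_n-\bC$, which is controlled entry by entry. The other is a log-determinant, which we cut into blocks of fixed size. Thus continuity in the parameter is used only in a fixed dimension. The first step is a perturbed, one-sided form of the Gaussian identity cited above. Conditioning on the latent scale is taken from the work on heavy-tailed processes, and averaging over its conditional law by Jensen's inequality is the familiar EM device. The block step is the usual argument for subadditive sequences.

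We need two conditions beyond those printed by \citet{Cao17}, because their statement is false in its literal generality. The first is a square-integrable envelope for the change in the kernel near the limiting parameter. It is automatic if continuity in the parameter is meant uniformly in the covariates, or if the kernels near that parameter have a common bound. The second is a logarithmic moment of the latent scale at zero. It is necessary unless the true random-effect curve vanishes almost everywhere. If the expectation is also taken over the estimator, the envelope is required on the whole range of the estimator.

Section 2 fixes the model and the notation. Section 3 gives the examples that call for the two conditions, and Section 4 states the theorem. Section 5 contains a short discussion. The complete proof is in Appendix A and does not depend on Section 3. Appendix B gives two complements.

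\section{Model}

\subsection{The HPFR model}

For a single subject, the model of \citet{Cao17} is
\begin{equation*}
y_i=\mu(t_i)+\tau(\bx_i)+\varepsilon_i,\qquad i=1,\ldots,n,
\end{equation*}
where the covariates $\bx_i$ are independent with a common distribution $\mathcal{U}$. A latent variable $r\sim\textup{H}$, independent of the covariates, determines a scale $s=\kappa(r)>0$. Given $s$, the random-effect $\tau$ is a centred GP with kernel $sC(\cdot,\cdot;\vt)$, and the errors are $\N(0,s\phi)$ with $\phi>0$, independent of each other and of $\tau$. The kernel $C$ is measurable and includes any linear random-effects. Its parameter $\vt$ ranges over a subset of a Euclidean space. The choice $s\equiv1$ gives a GP. With $s=1/r$, gamma, beta and two-point laws for $r$ give the Student $t$, slash and contaminated-normal processes.

As in the original theorem, only the kernel parameter is replaced by an estimate, while $\mu$, $\phi$ and $\textup{H}$ are common to the true and the working model. After subtracting $\mu$ we may take $\mu=0$.

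\subsection{The true and working densities}

Let $\tau_0$ be the true curve, and let $\by$ and $\bX$ collect the responses and the covariates. Put
\begin{equation*}
\bff=(\tau_0(\bx_i))_{i\le n},\qquad
\bC(\vt)=(C(\bx_i,\bx_j;\vt))_{i,j\le n},\qquad
\bS_{\vt}=\phi\bI+\bC(\vt).
\end{equation*}
Write $\N(\cdot\,;\bs{a},\bs{V})$ for a normal density. Given $\bX$, the true density $p_0=p(\cdot|\tau_0,\bX)$ and the working density $p_{\vt}=p_{\vt}(\cdot|\bX)$ are
\begin{equation}\label{densities}
p_0(\bs{y})=\E_s\,\N(\bs{y};\bff,s\phi\bI),\qquad
p_{\vt}(\bs{y})=\E_s\,\N(\bs{y};\bs{0},s\bS_{\vt}).
\end{equation}
The data $\by$ are always drawn from $p_0$. The log-likelihood ratio and the Kullback-Leibler divergence are
\begin{equation*}
\ell_n(\vt)=\log\frac{p_0(\by)}{p_{\vt}(\by)},\qquad
D_n(\vt)=\textup{D}[p_0,p_{\vt}]=\E[\ell_n(\vt)|\bX].
\end{equation*}
Let $\htn$ be an estimator with limit $\bt$. We use $|\cdot|$ for the determinant of a matrix, $\|\cdot\|$ for the Euclidean and spectral norms, and $a^+=\max(a,0)$. Define
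\begin{equation*}
L_n(\vt)=\log|\bI+\phi^{-1}\bC(\vt)|,\qquad
\Delta_n(\vt)=\|\bC(\vt)-\bC(\bt)\|.
\end{equation*}
In this notation, the conditions of \citet{Cao17} are the following.
\begin{description}
\item[(C1)] Each map $\vt\mapsto C(\bx,\bx';\vt)$ is continuous, and $\htn\to\bt$ almost surely.
\item[(C2)] $\tau_0$ has finite norm $\|\tau_0\|_c$ in the reproducing kernel Hilbert space of $C(\cdot,\cdot;\bt)$.
\item[(C3)] $\E L_n(\bt)=o(n)$.
\end{description}

\section{Illustrative examples: the need for integrability}

\subsection{The kernel and the estimator}

Take $s\equiv1$, $\phi=1$, $\tau_0=0$ and $\mathcal{U}$ uniform on $(0,1)$. If $\lambda_j$ are the eigenvalues of $\bC(\vartheta)$, then
\begin{equation}\label{lower}
2D_n(\vartheta)=\sum_{j=1}^n\Big\{\log(1+\lambda_j)-\frac{\lambda_j}{1+\lambda_j}\Big\}
\ge\log\max_{i\le n}C(x_i,x_i;\vartheta)-1,
\end{equation}
since each summand is nonnegative and the largest eigenvalue is at least every diagonal entry.

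Let $C(x,x';\vartheta)=1+g_\vartheta(x)g_\vartheta(x')$ for $0\le\vartheta\le1$, with $g_0=0$ and $g_\vartheta(x)=e^{1/\vartheta}(2-x/\vartheta)^+$ for $\vartheta>0$. Take $\theta=0$ and $\widehat\theta_n=1/n$. Conditions (C1)--(C3) hold, because $g_\vartheta(x)=0$ for $\vartheta\le x/2$ and $L_n(0)=\log(1+n)$. With probability at least $1-e^{-1}$ some $x_i$ is at most $1/n$, and then \eqref{lower} gives $D_n(1/n)\ge n-1/2$. Hence $n^{-1}\E D_n(\widehat\theta_n)$ does not tend to zero. Pointwise continuity is therefore not enough, even for a nonrandom estimator.

Next take the constant kernel $C=\vartheta>0$ and $\theta=1$. Let $\widehat\theta_n=\exp(n^2)$ if $x_1\le1/n$, and $\widehat\theta_n=1$ otherwise. Again (C1)--(C3) hold, but \eqref{lower} gives $\E D_n(\widehat\theta_n)\ge(n^2-1)/(2n)$. Thus, when we average over the estimator, its rare large values must be controlled.

\subsection{The latent scale}

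Suppose that $\E\log^+(1/s)=\infty$, as happens for $s=\exp(-1/r)$ with $r$ uniform on $(0,1)$. We show that $D_n(\vt)=\infty$ for every $\vt$ whenever $\bff\ne\bs{0}$.

Put $\rho=\|\bff\|/2$ and $h(\bs{y})=\frac12\log^+(\rho/\|\bs{y}-\bff\|)$. The function $h$ vanishes outside the ball $\|\bs{y}-\bff\|\le\rho$. On that ball $\|\bs{y}\|\ge\rho$, so $\N(\bs{y};\bs{0},s\bS_{\vt})$ is bounded there uniformly in $s$. Hence $\int e^hp_{\vt}<\infty$. Under $p_0$, the distance $\|\by-\bff\|$ is $\sqrt{s\phi}$ times an independent $\chi_n$ variable, so $\int hp_0=\infty$. Jensen's inequality, applied to truncations of $h$, gives
\begin{equation*}
\int hp_0\le D_n(\vt)+\log\int e^hp_{\vt},
\end{equation*}
and the claim follows. For such a scale, information consistency fails unless $\tau_0=0$ almost everywhere with respect to $\mathcal{U}$.

\section{Information consistency}

Once these obstructions are excluded, the conclusion of \citet{Cao17} holds whether the estimate is held fixed or averaged over.

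\begin{theorem}\label{main}
Assume (C1)--(C3) and the following conditions:
\begin{description}
\item[(R1)] There are a neighbourhood $T$ of $\bt$ in the parameter space and a function $G\ge0$ with $\E G(\bx_1)^2<\infty$ such that
\begin{equation*}
|C(\bx,\bx';\vt)-C(\bx,\bx';\bt)|\le G(\bx)G(\bx')
\quad\text{for all }\bx,\bx'\text{ and }\vt\in T;
\end{equation*}
\item[(R2)] $\E\log^+(1/s)<\infty$.
\end{description}
(i) With the estimate held fixed in the expectation over $\bX$,
\begin{equation*}
\frac1n\E_{\bX}\big(\textup{D}[p(\by|\tau_0,\bX),\,p_{\htn}(\by|\bX)]\big)\to0
\quad\text{almost surely.}
\end{equation*}
(ii) If $\htn$ takes its values in $T$, then, however it depends on the data,
\begin{equation*}
\frac1n\E D_n(\htn)\to0\qquad\text{and}\qquad\frac1n\E[\ell_n(\htn)^+]\to0,
\end{equation*}
where the expectations are also over $\htn$.
\end{theorem}

Appendix A contains the proof. The last limit covers the case in which the same responses are used to estimate $\bt$ and to evaluate the loss. The function $\bs{y}\mapsto p_{\htn(\bs{y})}(\bs{y})$ then need not be a density, so the assertion is an upper bound on the excess loss.

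Condition (R1) holds with $G=1$ and a small $T$ if the continuity at $\bt$ is uniform in $(\bx,\bx')$. By the Cauchy-Schwarz inequality, it also holds with $G(\bx)^2=2\sup_{\vt\in T}C(\bx,\bx;\vt)$ whenever this function is integrable. This covers uniformly bounded kernels and the squared exponential kernel on any bounded $T$. Linear random-effects may be added if their covariates have finite second moments.

Condition (R2) holds whenever a single error has a bounded density, since the supremum of that density is $\E(2\pi s\phi)^{-1/2}$. This covers normal, Student $t$, slash, contaminated-normal and exponential power errors, with any admissible degrees of freedom. Nothing is assumed about the upper tail of $s$.

\section{Concluding remarks and discussion}

The proof is short because it compares the fitted kernel with the limiting one only after the error variance has been added. Since $\bS_{\vt}$ is at least $\phi\bI$, an error of spectral norm $o(n)$ in the kernel matrix costs only $o(n)$ in the quadratic form $\bff^\top\bS_{\vt}^{-1}\bff$. This is all that information consistency requires. The kernel matrices may be singular, and no rate of convergence is needed for $\htn$. In part (ii), convergence in probability is enough.

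Condition (R2) cannot be weakened when $\tau_0$ is not almost everywhere zero. Condition (R1) cannot be deleted, but we do not claim that it is the weakest possible. Like the original theorem, Theorem~\ref{main} does not address the estimation of $\mu$, $\phi$ or the degrees of freedom.

\appendix
\section{Proof of information consistency}

Besides the inequalities of Jensen and Cauchy-Schwarz, we use Fischer's inequality: the determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks \citep[Section 7.8]{Horn13}.

\begin{lemma}\label{ratio}
Assume (C2) and (R2). For every small $\delta>0$ there are random variables $W_n\ge0$ such that, almost surely, for all $\vt$,
\begin{equation}\label{bound}
\ell_n(\vt)\le\log2+\tfrac12L_n(\vt)
+\delta^{-2}\|\tau_0\|_c^2\{1+\Delta_n(\vt)/\phi\}+W_n.
\end{equation}
Moreover, $\eta(\delta)=n^{-1}\E W_n$ does not depend on $n$ and tends to zero with $\delta$.
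\end{lemma}

\begin{proof}
Write $\bS=\bS_{\vt}$ and $q=\bff^\top\bS^{-1}\bff$. By the reproducing property \citep{Aronszajn50}, $\bs{u}^\top\bff=\langle\tau_0,\sum_iu_iC(\cdot,\bx_i;\bt)\rangle_c$ for $\bs{u}\in\mathbb{R}^n$. Since $\phi\|\bs{u}\|^2\le\bs{u}^\top\bS\bs{u}$, we get
\begin{equation*}
(\bs{u}^\top\bff)^2\le\|\tau_0\|_c^2\,\bs{u}^\top\bC(\bt)\bs{u}
\le\|\tau_0\|_c^2\{1+\Delta_n(\vt)/\phi\}\,\bs{u}^\top\bS\bs{u}.
\end{equation*}
The choice $\bs{u}=\bS^{-1}\bff$ gives
\begin{equation}\label{q}
q\le\|\tau_0\|_c^2\{1+\Delta_n(\vt)/\phi\}.
\end{equation}

Next we move the scale away from zero. Fix $b\ge1$ with $P(1/b\le s\le b)\ge1/2$, and let $\delta\le1/b$. Put $s'=s$ if $s\ge\delta$. Otherwise draw $s'$ afresh from the law of $s$ conditioned on $[1/b,b]$. Then $s'\ge\max(s,\delta)$. Since $P(s<\delta)\le1/2$, the law of $s'$ is at most twice the law of $s$.

Write $\by=\bff+\sqrt{s\phi}\,\bs{z}$, with $\bs{z}$ standard normal and independent of $(s,s',\bX)$, and consider the ratio
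\begin{equation*}
Z=\N(\by;\bs{0},s'\bS)\big/\N(\by;\bff,s\phi\bI).
\end{equation*}
By Bayes' formula, the law of $(s,s')$ given $(\bX,\by)$ has density $\N(\by;\bff,s\phi\bI)/p_0(\by)$ with respect to its unconditional law. Hence
\begin{equation}\label{bayes}
\E[Z|\bX,\by]=\frac{\E_{s'}\N(\by;\bs{0},s'\bS)}{p_0(\by)}\le2e^{-\ell_n(\vt)}.
\end{equation}
The inequality $\|\bs{v}+\bs{w}\|^2\le(1+\delta)\|\bs{v}\|^2+(2/\delta)\|\bs{w}\|^2$, valid for $\delta\le1$, gives $\by^\top\bS^{-1}\by\le(1+\delta)s\|\bs{z}\|^2+2q/\delta$. As $s'\ge\max(s,\delta)$, it follows that
\begin{align*}
-2\log Z&=L_n(\vt)+n\log(s'/s)+\by^\top\bS^{-1}\by/s'-\|\bs{z}\|^2\\
&\le L_n(\vt)+2q/\delta^2+n\log(s'/s)+\delta\|\bs{z}\|^2.
\end{align*}
Jensen's inequality in \eqref{bayes}, together with \eqref{q}, now gives \eqref{bound} with
\begin{equation*}
W_n=\tfrac12\E\big[n\log(s'/s)+\delta\|\bs{z}\|^2\,\big|\,\bX,\by\big].
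\end{equation*}
The conditional law used here does not involve $\vt$, so the bound holds for all $\vt$ at once. Finally, by (R2),
\begin{equation*}
2\eta(\delta)=\E\log(s'/s)+\delta\le\E[\log(b/s);\,s<\delta]+\delta\to0
\quad\text{as }\delta\to0.\qedhere
\end{equation*}
\end{proof}

\begin{lemma}\label{plugin}
Assume (C1), (C3) and (R1), and let $\htn$ take its values in $T$. Then $\E\Delta_n(\htn)=o(n)$ and $\E L_n(\htn)=o(n)$.
\end{lemma}

\begin{proof}
Fix $k$. Let $F(\bx_1,\ldots,\bx_k;\vt)\ge0$ be continuous in $\vt$, with $\overline F=\sup_{\vt\in T}F$ integrable. For a $k$-tuple $J$ of distinct indices in $\{1,\ldots,n\}$ and $\rho>0$,
\begin{equation*}
\E F(\bx_J;\htn)\le\E\sup_{\vt\in T,\,\|\vt-\bt\|<\rho}F(\bx_J;\vt)
+\E\big[\overline F(\bx_J);\,\|\htn-\bt\|\ge\rho\big].
\end{equation*}
The law of $\bx_J$ does not depend on $J$, so the last term tends to zero uniformly in $J$ as $n\to\infty$. Letting $\rho\to0$ afterwards, dominated convergence gives
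\begin{equation}\label{fixed}
\limsup_{n\to\infty}\max_J\E F(\bx_J;\htn)\le\E F(\bx_1,\ldots,\bx_k;\bt).
\end{equation}

Let $d_{ij}$ be the entries of $\bC(\htn)-\bC(\bt)$. Then $\Delta_n(\htn)\le\sum_i|d_{ii}|+(\sum_{i\ne j}d_{ij}^2)^{1/2}$, and so
\begin{equation*}
n^{-1}\E\Delta_n(\htn)\le\max_i\E|d_{ii}|+\max_{i\ne j}(\E d_{ij}^2)^{1/2}.
\end{equation*}
Both terms tend to zero by \eqref{fixed}, with the integrable envelopes $G(\bx_1)^2$ and $G(\bx_1)^2G(\bx_2)^2$.

We may also take $F=L_k$ in \eqref{fixed}. Indeed, Fischer's inequality and (R1) give
\begin{equation*}
\sup_{\vt\in T}L_k(\vt)\le\sum_{i=1}^k\big[\log\{1+C(\bx_i,\bx_i;\bt)/\phi\}+G(\bx_i)^2/\phi\big],
\end{equation*}
and this is integrable because $\E L_1(\bt)\le\E L_n(\bt)<\infty$ for large $n$. Split $\{1,\ldots,n\}$ into $\lfloor n/k\rfloor$ blocks of size $k$ and fewer than $k$ singletons. The singletons contribute $O(1)$ in expectation, so Fischer's inequality and \eqref{fixed} give
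\begin{equation*}
\limsup_{n\to\infty}n^{-1}\E L_n(\htn)\le k^{-1}\E L_k(\bt).
\end{equation*}
The right-hand side tends to zero as $k\to\infty$ by (C3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Suppose first that $\htn$ takes its values in $T$. The right-hand side of \eqref{bound} is nonnegative, so the two lemmas give
\begin{equation*}
\limsup_{n\to\infty}n^{-1}\E[\ell_n(\htn)^+]\le\eta(\delta).
\end{equation*}
Letting $\delta\to0$ proves the second limit in (ii). Apply this limit with $\by$ replaced by a fresh draw from $p_0$, independent of $\htn$ given $\bX$. For that draw, $0\le D_n(\htn)\le\E[\ell_n(\htn)^+|\bX,\htn]$, which proves the first limit.

In particular, $n^{-1}\E D_n(\vt_n)\to0$ for every nonrandom sequence $\vt_n\to\bt$, since such a sequence eventually lies in $T$. By (C1), almost every realization of $(\htn)$ is such a sequence. This proves (i).
\end{proof}

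\section{Two complements}

\subsection{An explicit bound}

Assume (C2) and $\E(1/s)<\infty$. The latter holds for the Gaussian, Student $t$, slash and contaminated-normal processes. Joint convexity of the divergence in \eqref{densities}, the formula for the divergence of two normal laws, and \eqref{q} give
\begin{align*}
2D_n(\vt)&\le L_n(\vt)+\textup{tr}(\phi\bS_{\vt}^{-1})-n+\E(1/s)\,q\\
&\le L_n(\vt)+\E(1/s)\,\|\tau_0\|_c^2\{1+\Delta_n(\vt)/\phi\}.
\end{align*}
For these processes, this bound and Lemma~\ref{plugin} already prove the assertions about $D_n$, without the variable $s'$. For $s\equiv1$ and $\vt=\bt$ it is the Gaussian bound of \citet{Kakade05} and \citet{Seeger08}.

\subsection{Independent scales}

\citet{Cao17} also write the working density as $\int p(\by|\tau,\bX)\,\textup{d}p_{\vt}(\tau)$. In the HPFR model the curve and the errors share one scale, which gives \eqref{densities}. If the integral is instead read with independent scales, the working density is $\E_{s,v}\N(\bs{y};\bs{0},s\phi\bI+v\bC(\vt))$, where $v$ is an independent copy of $s$. Theorem~\ref{main} holds for this density too.

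In the proof of Lemma~\ref{ratio}, draw $v'$ independently from the law of $s$ conditioned on $[1/b,b]$, and replace $s'\bS$ by $\bs{V}=s'\phi\bI+v'\bC(\vt)$. The factor $2$ in \eqref{bayes} becomes $4$. Both $\bs{V}-s\phi\bI$ and $\bs{V}-\delta\bS$ are positive semidefinite, so again $\by^\top\bs{V}^{-1}\by\le(1+\delta)\|\bs{z}\|^2+2q/\delta^2$. Since $v'/s'\le b/\delta$, and $\log(1+c\lambda)\le c\log(1+\lambda)$ for $c\ge1$ and $\lambda\ge0$,
\begin{equation*}
\log|\bs{V}|\le n\log(s'\phi)+(b/\delta)L_n(\vt).
\end{equation*}
Thus \eqref{bound} holds with $\log4+bL_n(\vt)/(2\delta)$ in place of its first two terms. The rest of the proof is unchanged.

\begin{thebibliography}{99}

\bibitem[Kakade et al.(2005)]{Kakade05}
Kakade~SM, Seeger~MW and Foster~DP. Worst-case bounds for Gaussian process models. In: \textit{Advances in Neural Information Processing Systems 18}, 2005.

\bibitem[Zhdanov and Vovk(2009)]{Zhdanov09}
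Zhdanov~F and Vovk~V. Competing with Gaussian linear experts. 2009; arXiv:0910.4683.

\bibitem[Seeger et al.(2008)]{Seeger08}
Seeger~MW, Kakade~SM and Foster~DP. Information consistency of nonparametric Gaussian process methods. \textit{IEEE Trans Inform Theory} 2008; 54(5): 2376--2382.

\bibitem[van der Vaart and van Zanten(2011)]{Vaart11}
van der Vaart~A and van Zanten~H. Information rates of nonparametric Gaussian process methods. \textit{J Mach Learn Res} 2011; 12: 2095--2119.

\bibitem[Wang and Shi(2014)]{Wang14}
Wang~B and Shi~JQ. Generalized Gaussian process regression model for non-Gaussian functional data. \textit{J Am Stat Assoc} 2014; 109(507): 1123--1133; arXiv:1401.8189.

\bibitem[Wang et al.(2016)]{Wang16}
Wang~Z, Shi~JQ and Lee~Y. Extended T-process regression models. 2016; arXiv:1511.03402.

\bibitem[Wang et al.(2017)]{Wang17}
Wang~Z, Noh~M, Lee~Y and Shi~JQ. A robust t-process regression model with independent errors. 2017; arXiv:1707.02014.

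\bibitem[Wang(2026)]{Wang26}
Wang~H. Convergence rates of GP-UCB with estimated covariance parameters. 2026; arXiv:2612.01049.

\bibitem[Cao et al.(2017)]{Cao17}
Cao~C, Shi~JQ and Lee~Y. Robust functional regression model for marginal mean and subject-specific inferences. 2017; arXiv:1705.05618.

\bibitem[Shi et al.(2012)]{Shi12}
Shi~JQ, Wang~B, Will~EJ, et al. Mixed-effects GPFR models with application to dose-response curve prediction. \textit{Stat Med} 2012; 31(26): 3165--3177.

\bibitem[Horn and Johnson(2013)]{Horn13}
Horn~RA and Johnson~CR. \textit{Matrix Analysis}, 2nd edn. Cambridge: Cambridge University Press, 2013.

\bibitem[Aronszajn(1950)]{Aronszajn50}
Aronszajn~N. Theory of reproducing kernels. \textit{Trans Am Math Soc} 1950; 68(3): 337--404.

\end{thebibliography}
\end{document}
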